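# Proximal Distance Algorithms: Sharp Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keys, Zhou, and Lange proved that an MM algorithm with smooth, strongly convex surrogates converges on every coercive, continuous, subanalytic objective, and they applied this theorem to proximal distance algorithms. We supply explicit and optimal rates. Let $N$ be the algebraic degree of the graph of the subdifferential. This number is finite for all semialgebraic functions and for many log-likelihoods. We prove that Łojasiewicz's inequality holds with exponent $N/(N+1)$. It follows that MM iterates converge at rate $O(k^{-1/(N-1)})$ and objective values at rate $O(k^{-(N+1)/(N-1)})$, with linear convergence when $N=1$. These rates are attained for every $N$. For a proximal distance algorithm, one can take $N$ to be the product of the degrees of the loss and the constraint sets. No differentiability or constraint qualification is needed, and the rate for objective values needs no convexity. For a polynomial of degree $d$ in $p$ variables, the result replaces the constant $d(3d-3)^{p-1}$ of D'Acunto and Kurdyka by $(d-1)^p+1$.

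*Math Subject Classifications:* 90C26, 65K05, 14P10

## 1 Introduction

Once an optimization algorithm is known to converge, the next question is how slowly it can do so. For nonconvex problems the usual answer involves an exponent that exists but is rarely known. This paper bounds that exponent by a number that can be read off from the ingredients of the problem.

To minimize a loss $f(x)$ over an intersection of closed sets $C_1,\dots,C_m\subset\mathbb R^p$, the proximal distance method fixes $\rho>0$ and positive weights $\alpha_i$ summing to 1. It decreases
$$h(x)=f(x)+\frac\rho2\sum_{i=1}^m\alpha_i\operatorname{dist}(x,C_i)^2$$
by choosing projections $y_{ki}\in P_{C_i}(x_k)$ and setting
$$x_{k+1}\in\operatorname{prox}_{\rho^{-1}f}\Big(\sum_i\alpha_iy_{ki}\Big).\tag{1}$$
This is a majorization-minimization (MM) algorithm. The main theorem of Keys, Zhou, and Lange [22, Proposition 7] concerns general MM algorithms. If the objective is coercive, continuous, and subanalytic, and the surrogates are uniformly strongly convex with uniformly Lipschitz gradients, then the iterates converge to a critical point. The authors list rates of convergence among their open problems.

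Related convergence theorems cover nonsmooth, constrained, and Bregman variants [1, 3, 5, 7, 24, 25], and some allow the penalty to grow [33]. The general nonconvex rates in this literature follow the pattern of Attouch and Bolte [2]. If Łojasiewicz's inequality [6] holds with exponent $1-1/R$ and $R>2$, then the iterates converge at rate $O(k^{-1/(R-2)})$. The difficulty lies in finding $R$.

Li and Pong [28] established $R=2$ for many structured models, including piecewise linear-quadratic ones. For a polynomial of degree $d$, the standard bound is that of D'Acunto and Kurdyka [9]; see also [31] for a slight refinement. Li, Mordukhovich, and Pham [27] extended it to maxima of polynomials. Better bounds hold at isolated zeros. There Gwoździewicz [18] obtained $R=(d-1)^p+1$, and Kollár [23] obtained a growth estimate for maxima of polynomials. Borwein, Li, and Yao [8] derived explicit rates for projections onto convex semialgebraic sets. Basu and Mohammad-Nezhad [4] proved the bound $(8d)^{2(p+7)}$ for the related inequality comparing two semialgebraic functions.

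Our approach rests on the degree $N(h)$ of the graph of the subdifferential. The results are: a) Łojasiewicz's inequality with $R=N(h)+1$, with no smoothness or isolation hypothesis, b) the sum rule $N(h_1+h_2)\le N(h_1)N(h_2)$ and bounds on $N(h)$ for polynomial data, c) explicit rates in the theorem of Keys, Zhou, and Lange, together with iteration counts that are uniform in the starting point, d) the same rates for algorithm (1) under weaker hypotheses than theirs, and e) examples attaining these rates. The following table compares values of $R$ for $d\ge2$ and $r\ge2$.

| Objective | Earlier bound | This paper |
|---|---|---|
| polynomial of degree $d$ | $d(3d-3)^{p-1}$ [9] | $(d-1)^p+1$ |
| maximum of $r$ such polynomials | $(d+1)(3d)^{p+r-2}$ [27] | $(2d-1)^p+1$ |
| maximum of $r$ quadratics | $3\cdot6^{p+r-2}$ [27] | $(2p)^{r-1}+1$ |

Two ideas are borrowed from complex geometry. Lejeune-Jalabert and Teissier [26] computed Łojasiewicz exponents on a normalized blow-up. Ein and Lazarsfeld [13] bounded the multiplicities on such a blow-up by intersection theory. We combine these ideas on the graph of the subdifferential, which stays manageable when the function is nonsmooth or the constraints are singular. The number $N(h)$ is a relative of the algebraic degree of optimization [30] and the Euclidean distance degree [10].

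Section 2 sets up the algorithms and derives the rules for computing degrees. Section 3 bounds the Łojasiewicz exponent, and Section 4 proves the convergence theorems. Section 5 gives examples, and Section 6 discusses what remains open.

## 2 Derivation

An MM algorithm selects a surrogate $g(x\mid x_k)\ge h(x)$ with equality at $x=x_k$ and takes $x_{k+1}$ to be a minimizer of the surrogate. The decrements $\Delta_k=h(x_k)-h(x_{k+1})$ are then nonnegative. Many surrogates come from a function of two blocks,
$$\Phi(x,y)=f(x)+b(y)+Q(x,y),\qquad h(x)=\inf_y\Phi(x,y),\tag{2}$$
where $Q$ is a polynomial of degree at most 2. Starting from $x_0\in\operatorname{dom}f$, one takes
$$y_k\in\operatorname*{argmin}_y\Phi(x_k,y),\qquad x_{k+1}\in\operatorname*{argmin}_x\Phi(x,y_k),\tag{3}$$
so that $g(x\mid x_k)=\Phi(x,y_k)$. Algorithm (1) is the case $b(y)=\sum_i\delta_{C_i}(y_i)$ and $Q(x,y)=\frac\rho2\sum_i\alpha_i\|x-y_i\|^2$, where $\delta_C$ is the $0/\infty$ indicator of $C$. Penalties of the form $\operatorname{dist}(Dx,C)^2$ also fit this pattern.

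Call $h:\mathbb R^p\to\mathbb R\cup\{\infty\}$ *admissible* if it is proper and lower semicontinuous and its graph is subanalytic in $\mathbb R^{p+1}$. Such a function is bounded below on bounded sets. Consequently, finite minima and proper finite sums of admissible functions are admissible.

The Fréchet subdifferential $\partial^Fh(x)$ consists of the vectors $v$ satisfying
$$h(u)\ge h(x)+v^\top(u-x)+o(\|u-x\|).$$
Fermat's rule says that $\nabla\psi(x)\in\partial^Fh(x)$ whenever $\psi$ is differentiable and $h-\psi$ has a finite local minimum at $x$. Conversely, for each $\bar v\in\partial^Fh(\bar x)$ there are a $C^1$ function $\psi$ and a closed ball $U$ centered at $\bar x$ such that
$$\nabla\psi(\bar x)=\bar v\quad\text{and}\quad\bar x\text{ is the only minimizer of }h-\psi\text{ on }U.\tag{4}$$
See [32, Proposition 8.5].

Let $G(h)=\{(x,v):v\in\partial^Fh(x)\}$, and let $\Gamma(h)$ be the smallest complex algebraic subset of $\mathbb C^{2p}$ containing $G(h)$. Recall that the degree of an irreducible variety of dimension $n$ is the number of points in which it meets a generic affine subspace of codimension $n$. If $\dim\Gamma(h)\le p$, define
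$$N(h)=\text{the largest degree of an irreducible component of }\Gamma(h).$$
Otherwise put $N(h)=\infty$. We call $N(h)$ the *subdifferential degree*, and we write $N(C)=N(\delta_C)$.

An admissible semialgebraic function has $N(h)<\infty$, because $G(h)$ is then a semialgebraic set of dimension $p$ [11]. Quadratic functions have $N=1$. The function $-\log x$ has $N=2$, since its gradient graph lies on the hyperbola $xv=-1$. Adding variables on which $h$ does not depend leaves $N(h)$ unchanged. For convex $h$, a linear change of coordinates turns $G(h)$ into the graph of the proximal map, so $N(h)$ measures the algebraic complexity of that map.

The differential form $\omega=v^\top dx$ plays a central role. For semialgebraic functions, the dimension statement in the next proposition is due to Drusvyatskiy, Ioffe, and Lewis [11].

**Proposition 1.** *If $h$ is admissible, then every irreducible component of $\Gamma(h)$ has dimension at least $p$. If also $N(h)<\infty$, then $\omega$ is closed on the smooth locus of every component.*

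**Proof:** Fix a component $V$. By minimality of $\Gamma(h)$, some $(\bar x,\bar v)\in G(h)$ lies on no other component. Proximal subgradient pairs are dense in $G(h)$ [32, Corollary 8.47]. We may therefore assume that, for some $\sigma>0$,
$$h(x)\ge h(\bar x)+\bar v^\top(x-\bar x)-\tfrac\sigma2\|x-\bar x\|^2$$
on a closed ball $U$ centered at $\bar x$. Take $0<\lambda<1/\sigma$, put $\bar z=\bar x+\lambda\bar v$, and define
$$e(z)=\min_{x\in U}\Big[h(x)+\frac1{2\lambda}\|x-z\|^2\Big].$$
At $z=\bar z$ the only minimizer is $\bar x$. Hence all minimizers $x(z)$ tend to $\bar x$ as $z\to\bar z$. With $v(z)=[z-x(z)]/\lambda$, Fermat's rule shows that $(x(z),v(z))$ lies in $G(h)$, and hence in $V$, for $z$ near $\bar z$.

Near $\bar z$ only a bounded part of the graph of $h$ affects $e$. Thus $e$ is subanalytic there, and it is analytic on some open set as close to $\bar z$ as we please. On that set $\nabla e(z)=v(z)$. The map
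$$z\mapsto\big(z-\lambda\nabla e(z),\ \nabla e(z)\big)$$
extends to a holomorphic embedding of an open subset of $\mathbb C^p$ into $V$. This proves $\dim V\ge p$.

On the image, $\omega=d(e-\frac\lambda2v^\top v)$. If $\dim V=p$, then the image contains an open subset of the smooth locus of $V$. That locus is connected, so $d\omega$ vanishes on all of it. ∎

To bound degrees, we approximate $G(h)$ by varieties that are easier to describe.

**Proposition 2.** *Let $h$ be admissible. For $l=1,2,\dots$, let $A_l\subset\mathbb C^{2p}$ be a union of irreducible varieties of dimension at most $p$ and degree at most $B$, with the number of varieties bounded in $l$. Suppose every point of $G(h)$ is the limit of a sequence whose $l$th term lies in $A_l$ for all large $l$. Then $N(h)\le B$.*

**Proof:** We use the compactness of Chow varieties [16, Chapter 4]. A sequence of subvarieties of projective space with fixed dimension and degree has a subsequence converging to an effective cycle of that dimension and degree. The support of this cycle contains every limit of points taken along the subsequence.

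Apply this fact to the projective closures of the varieties making up $A_l$. After finitely many extractions, we obtain finitely many irreducible varieties of dimension at most $p$ and degree at most $B$ that cover $G(h)$. Each component of $\Gamma(h)$ lies in one of them and, by Proposition 1, equals it. ∎

**Proposition 3.** *For admissible $h_1$ and $h_2$,*
$$N(\min\{h_1,h_2\})\le\max\{N(h_1),N(h_2)\}.$$
*If $h_1+h_2$ is proper, then*
$$N(h_1+h_2)\le N(h_1)N(h_2).$$

**Proof:** Assume both degrees are finite. The first inequality follows from Proposition 2 and the inclusion $G(\min\{h_1,h_2\})\subset G(h_1)\cup G(h_2)$.

For the second, consider components $V_i$ of $\Gamma(h_i)$ and the sets
$$\{(x_1,v_1,x_2,v_2)\in V_1\times V_2:\ x_2-x_1+v_2/l=u_l\}.\tag{5}$$
These are fibers of maps from varieties of dimension $2p$ to $\mathbb C^p$. We can therefore choose a real vector $u_l$ with $\|u_l\|\le1/l$ for which all of them have dimension at most $p$. By Bézout's inequality, the degrees of the components of (5) sum to at most $N(h_1)N(h_2)$. Passing to the closure of a linear image does not increase degree. Both facts are proved in [19]. Let $A_l$ be the union of the closures of the images of the sets (5) under $(x_1,v_1,x_2,v_2)\mapsto(x_1,v_1+v_2)$.

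Put $h=h_1+h_2$. Given $(\bar x,\bar v)\in G(h)$, take $\psi$ and $U$ as in (4), and let $(x_1,x_2)$ minimize
$$h_1(x_1)+h_2(x_2)-\psi(x_1)+\tfrac l2\|x_1+u_l-x_2\|^2$$
on $U\times U$. The minimum is at most $h(\bar x)-\psi(\bar x)+1/(2l)$, so $x_1-x_2\to0$ as $l\to\infty$. Lower semicontinuity and (4) then force both points to tend to $\bar x$. For large $l$, Fermat's rule gives
$$v_2:=l(x_1+u_l-x_2)\in\partial^Fh_2(x_2),\qquad v_1:=\nabla\psi(x_1)-v_2\in\partial^Fh_1(x_1).$$
Hence $(x_1,\nabla\psi(x_1))$ lies in $A_l$ and tends to $(\bar x,\bar v)$. Proposition 2 now applies. ∎

In particular, the function (2) satisfies $N(\Phi)\le N(f)N(b)$. Folding a constraint set $C$ into the domain of the loss costs at most a factor $N(C)$.

The next proposition handles polynomial data. Its count of Lagrange points is of the kind used for generic problems in [30], and Proposition 2 carries the count over to singular ones.

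**Proposition 4.** *Let $d\ge2$. Suppose $h$ is the minimum of finitely many functions $f+\delta_S$. In each, $f$ is a polynomial of degree at most $d$, and $S\ne\emptyset$ is defined by finitely many conditions $c_j(x)\le0$ or $c_j(x)=0$. Suppose the $c_j$ are polynomials of degree at most $d$, and for each $S$ at most $q$ of them are not affine. Then*
$$N(h)\le B(p,d,q):=\max_{0\le s\le\min\{p,q\}}\binom ps d^s(d-1)^{p-s}.$$
*Here $B(p,d,0)=(d-1)^p$, $B(p,2,q)\le(2p)^q$, and always $B(p,d,q)\le(2d-1)^p$.*

**Proof:** By Proposition 3 it suffices to treat $h=f+\delta_S$. Sard's theorem provides numbers $\epsilon_j\in(0,1/l)$ such that $(\pm\epsilon_j)_{j\in J}$ is a regular value of $(c_j)_{j\in J}$ for every nonempty index set $J$ and all choices of signs. Define $S_l\supset S$ by relaxing each inequality to $c_j\le\epsilon_j$ and each equality to $|c_j|\le\epsilon_j$. At every point of $S_l$, the gradients of the active constraints are independent.

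Given $(\bar x,\bar v)\in G(h)$, take $\psi$ and $U$ as in (4). Minimizers $x_l$ of $f-\psi$ on $S_l\cap U$ tend to $\bar x$. For large $l$, the multiplier rule shows that $(x,v)=(x_l,\nabla\psi(x_l))$ satisfies
$$c_j(x)=\pm\epsilon_j\quad(j\in J),\qquad v=\nabla f(x)+\sum_{j\in J}\lambda_j\nabla c_j(x)\tag{6}$$
for some $J$, some signs, and some multipliers, with the gradients $\nabla c_j(x)$ independent. For fixed $J$ and signs, the complex pairs $(x,v)$ with these properties form a locally closed algebraic manifold $T$ that is empty or has dimension $p$. Let $A_l$ be the union of the closures of these manifolds. By Proposition 2, it remains to show that a generic affine subspace $v=Ax+a$ meets a nonempty $T$ in at most $B(p,d,q)$ points.

The affine constraints in $J$ confine $x$ to an affine subspace of some dimension $n\le p$. Suppose $s$ constraints remain, so that $s\le\min\{n,q\}$. Substitute $v=Ax+a$ in (6), and pair the gradient equation with a basis of directions of the affine subspace. This eliminates the multipliers of the affine constraints. We are left with unknowns $(x,\lambda)\in\mathbb C^n\times\mathbb C^s$, with $s$ equations of bidegree at most $(d,0)$ and $n$ equations of bidegree at most $(d-1,1)$.

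Independence of the gradients is an open condition and determines the multipliers. Hence the finitely many intersection points give distinct isolated solutions of this system. The multihomogeneous Bézout theorem [29] bounds the number of isolated solutions by the coefficient of $\xi^n\eta^s$ in $(d\xi)^s[(d-1)\xi+\eta]^n$. This coefficient is $\binom ns d^s(d-1)^{n-s}\le B(p,d,q)$.

The final estimates follow from $\binom ps\le p^s$ and the binomial theorem. ∎

## 3 Convergence: Exponents

Along an analytic arc on which $v$ vanishes to order $a$, the integral of $v^\top dx$ vanishes to order at least $a+1$. This observation alone gives no uniform exponent, because $a$ can be arbitrarily large. The proof below reduces the question to finitely many orders of vanishing and shows that each is at most the degree.

**Proposition 5.** *Let $V\subset\mathbb C^{2p}$ be an irreducible variety of degree at most $N$, and suppose $\omega$ is closed on its smooth locus. If $(x(t),v(t))$ is a holomorphic arc in $V$ with $v(0)=0$, then*
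$$\int_0^tv(s)^\top x'(s)\,ds=O\big(\|v(t)\|^{1+1/N}\big)\qquad(t\to0).$$

**Proof:** We may assume that $v(t)$ is not identically zero. Then $n=\dim V\ge1$, and $[v_1:\cdots:v_p]$ defines a rational map from the projective closure $\overline V\subset\mathbb P^{2p}$ to $\mathbb P^{p-1}$. Let $Y$ be the normalization of the closure of its graph. Let $H$ and $M$ be the pullbacks to $Y$ of the hyperplane classes of $\mathbb P^{2p}$ and $\mathbb P^{p-1}$.

Near each point of $Y$, one coordinate $v_j$ divides all the others. The equations $v=0$ therefore define an effective Cartier divisor $E$, whose class is $H-M$. Write $E=\sum_ia_iE_i$ with the $E_i$ irreducible and $a_i\ge1$.

*Step 1: each $a_i$ is at most $N$.* This is the argument of Ein and Lazarsfeld [13]. The classes $H$ and $M$ are globally generated, so $M^n$ and all numbers $H^jM^{n-1-j}\cdot E_i$ are nonnegative integers [14, Section 12.1]. The map $Y\to\mathbb P^{2p}\times\mathbb P^{p-1}$ is finite, so $H+M$ is ample and $(H+M)^{n-1}\cdot E_i>0$. For each $i$, at least one number $H^jM^{n-1-j}\cdot E_i$ is therefore positive. Since $Y\to\overline V$ is birational, $H^n=\deg V$. Thus
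$$N\ge H^n-M^n=\sum_ia_i\sum_{j=0}^{n-1}H^jM^{n-1-j}\cdot E_i\ge\sum_ia_i.\tag{7}$$

*Step 2: a primitive of $\omega$.* From now on discard the points of $Y$ lying over the hyperplane at infinity, so that $x$ and $v$ are holomorphic functions on $Y$. By resolution of singularities [20], there is a proper surjection $\tau:Y'\to Y$ from a smooth variety that is an isomorphism over the smooth locus of $Y$. On $Y'$ the form $\omega$ is holomorphic, and it is closed by continuity.

Put $Z=\tau^{-1}(E)=\{v=0\}$. At a point of $Z$, take the local primitive of $\omega$ that vanishes there. Its differential is zero at all nearby points of $Z$, so the primitive vanishes on every local branch of $Z$ through the point. These normalized germs are therefore compatible along $Z$. They patch to a holomorphic function $\phi$ on a neighborhood of $Z$, with $d\phi=\omega$ and $\phi=0$ on $Z$.

*Step 3: a divisibility property.* Fix $y\in E$. Because $\tau$ is proper, $y$ has a neighborhood $W$ such that $\phi$ is defined on $\tau^{-1}(W)$. Shrink $W$ until a single coordinate $v_j$ defines $E$ on it. Consider
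$$\chi=\phi^N/v_j^{N+1}$$
on the smooth part of $W$. This function is holomorphic away from $E$.

Take a point of $E_i\cap W$ where both $Y$ and the support of $E$ are smooth, and choose local coordinates in which $E_i=\{s=0\}$. There $v_j$ is $s^{a_i}$ times a unit, and
$$\frac{\partial\phi}{\partial s}=v^\top\frac{\partial x}{\partial s}=O(|s|^{a_i}).$$
Since $\phi$ vanishes at $s=0$, we get $\phi=O(|s|^{a_i+1})$. The order of $\chi$ along $E_i$ is thus at least
$$N(a_i+1)-(N+1)a_i=N-a_i,$$
which is nonnegative by (7).

Hence $\chi$ is holomorphic outside an analytic subset of $W$ of codimension at least 2. On a normal complex space such a function extends holomorphically, by Riemann's second extension theorem [17, Chapter 7]. In particular, $\chi$ is bounded near $y$. By continuity there is a constant $\kappa$ with
$$|\phi|^N\le\kappa\|v\|^{N+1}\tag{8}$$
on a neighborhood of $\tau^{-1}(y)$.

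*Step 4: the arc.* The map $Y'\to V$ is proper and surjective. The given arc therefore lifts to $Y'$ after a substitution $t\mapsto t^r$ for some positive integer $r$. The lifted arc starts in $Z$, and along it $\phi$ equals the integral in the statement. Inequality (8) completes the proof. ∎

Curve selection transfers this estimate to real functions.

**Proposition 6.** *Let $h$ be admissible, let $N\ge N(h)$ be an integer, and put $\theta=N/(N+1)$. For every bounded set $K$ and every $\bar h\in\mathbb R$, there are $\kappa,\epsilon>0$ such that*
$$|h(x)-\bar h|^\theta\le\kappa\|v\|$$
*whenever $x\in K$, $|h(x)-\bar h|\le\epsilon$, and $v\in\partial^Fh(x)$.*

**Proof:** Suppose not. Then some point $(\bar x,0,0,0)$ lies in the closure of the set of quadruples $(x,v,r,u)$ satisfying
$$v\in\partial^Fh(x),\qquad r=h(x)-\bar h\ne0,\qquad u=\|v\|/|r|^\theta.$$
This set is subanalytic near that point, since only a bounded part of the graph of $h$ enters its description. The curve selection lemma [21, Section 8.2] gives an arc $(x(t),v(t),r(t),u(t))$ that is analytic near $t=0$, starts at $(\bar x,0,0,0)$, and lies in the set for $t>0$.

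Fix a small $t>0$. The definition of the Fréchet subdifferential yields
$$r(t+s)-r(t)\ge s\,v(t)^\top x'(t)+o(|s|)$$
for both signs of $s$. Hence $r'(t)=v(t)^\top x'(t)$ and $r(t)=\int_0^tv^\top x'\,ds$.

By the identity theorem, the holomorphic extension of $(x(t),v(t))$ lies in one component of $\Gamma(h)$. Propositions 1 and 5 give $|r(t)|^\theta=O(\|v(t)\|)$. Thus $u(t)$ stays bounded away from 0 as $t\downarrow0$, contradicting $u(0)=0$. ∎

## 4 Convergence: Rates

We first convert Proposition 6 into estimates for a decreasing sequence. The recurrence used for (10) is the standard one from [2].

**Proposition 7.** *Let $\Psi$ be admissible, let $N\ge N(\Psi)$ be an integer, and fix a sign $\sigma=\pm1$. Let $h_k$ be a nonincreasing sequence in a compact interval $I$, with limit $\bar h$ and decrements $\Delta_k$. Suppose there are a constant $\Lambda$, points $z_k$ in a bounded set $K$, and vectors $w_k\in\partial^F\Psi(z_k)$ such that*
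$$h_{k+1}\le\sigma\Psi(z_k)\le h_k,\qquad\|w_k\|^2\le\Lambda\Delta_k.\tag{9}$$
*If $N\ge2$, then*
$$h_k-\bar h=O\big(k^{-(N+1)/(N-1)}\big),\tag{10}$$
$$\sum_{j\ge k}\sqrt{\Delta_j}=O\big(k^{-1/(N-1)}\big),\tag{11}$$
$$\#\{k:\Delta_k>\epsilon\}=O\big(\epsilon^{-(N-1)/(2N)}\big)\qquad(\epsilon\downarrow0).\tag{12}$$
*If $N=1$, the left sides of (10) and (11) decay geometrically, and the count in (12) is $O(\log(1/\epsilon))$. The constant in (12) depends only on $\Psi$, $N$, $K$, $I$, and $\Lambda$.*

**Proof:** Put $r_k=h_k-\bar h$ and $\theta=N/(N+1)$. Proposition 6 and (9) give a constant $c$ such that
$$r_{k+1}^{2\theta}\le c\,(r_k-r_{k+1})$$
for large $k$. When $N=1$, this says $r_{k+1}\le\frac c{1+c}r_k$. Both geometric estimates follow because $\Delta_k\le r_k$.

Now let $N\ge2$ and $\gamma=2\theta-1=(N-1)/(N+1)$. For (10) we may assume that every $r_k$ is positive. If $k$ is large and $r_{k+1}\ge r_k/2$, then
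$$r_{k+1}^{-\gamma}-r_k^{-\gamma}\ge\gamma r_k^{-2\theta}\Delta_k\ge\frac{\gamma}{4c}.$$
If $r_{k+1}<r_k/2$, the left side is at least $(2^\gamma-1)r_0^{-\gamma}$. Thus $r_k^{-\gamma}$ grows at least linearly, which proves (10). The Cauchy–Schwarz inequality gives
$$\sum_{j=k}^{2k-1}\sqrt{\Delta_j}\le\sqrt{kr_k}=O\big(k^{-1/(N-1)}\big).$$
Summing over the blocks that start at $k,2k,4k,\dots$ proves (11).

For (12), apply Proposition 6 at every level in $\sigma I$ and pass to a finite subcover. This produces finitely many levels $t_i$ and a constant $\kappa$, depending only on $\Psi$, $N$, $K$, and $I$, such that
$$\min_i|\sigma\Psi(z_k)-t_i|^\theta\le\kappa\|w_k\|$$
for every $k$. Suppose $\delta<\Delta_k\le2\delta$ with $\delta\le1$. By (9), the interval $[h_{k+1},h_k]$ lies within $O(\delta^{1/(2\theta)})$ of some $t_i$. These intervals have disjoint interiors and lengths exceeding $\delta$. Their number is therefore
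$$O\big(\delta^{1/(2\theta)-1}\big)=O\big(\delta^{-(N-1)/(2N)}\big).$$
Sum this bound over the values $\delta=\epsilon,2\epsilon,4\epsilon,\dots$ not exceeding 1. The remaining steps have $\Delta_k>1$, and their number is at most the length of $I$. ∎

We can now strengthen the theorem of Keys, Zhou, and Lange. Here and below, the estimates for $N=1$ are understood in the geometric and logarithmic forms just described.

**Proposition 8.** *Consider an MM algorithm whose objective $h$ is coercive, continuous, and subanalytic. Suppose each surrogate is $\mu$-strongly convex and has an $L$-Lipschitz gradient on $\{x:h(x)\le h(x_0)\}$. If $N\ge N(-h)$ is an integer, then $h_k=h(x_k)$ satisfies (10)–(12), and the iterates converge to a point $\bar x$ with*
$$\|x_k-\bar x\|\le\sum_{j\ge k}\|x_{j+1}-x_j\|=O\big(k^{-1/(N-1)}\big).\tag{13}$$
*Such an $N$ exists whenever $h$ is semialgebraic. If $h$ is a polynomial of degree $d\ge2$, one can take $N=(d-1)^p$.*

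**Proof:** As in [22], the difference $g(x\mid x_k)-h(x)$ is minimized at $x_k$. Hence $w_k=-\nabla g(x_k\mid x_k)$ belongs to $\partial^F(-h)(x_k)$. Since $\nabla g(x_{k+1}\mid x_k)=0$, the hypotheses give
$$\|w_k\|\le L\|x_{k+1}-x_k\|,\qquad\Delta_k\ge\tfrac\mu2\|x_{k+1}-x_k\|^2.$$
Coercivity keeps the iterates bounded. Apply Proposition 7 with $\Psi=-h$, $\sigma=-1$, $z_k=x_k$, and $\Lambda=2L^2/\mu$. Estimate (13) follows from (11) and the second inequality above. The last assertion is Proposition 4 with $q=0$. ∎

The limit $\bar x$ is the critical point furnished by [22]. To apply their theorem to algorithm (1), Keys, Zhou, and Lange require a loss with a locally Lipschitz gradient as well as strongly convex surrogates. Our final proposition drops the first requirement and uses the second only for the iterates.

Its proof compares the actual step with a damped step of the kind studied in [3]. A related use of slopes to bound the progress of alternating projections appears in [12].

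**Proposition 9.** *Let $f$ and $b$ in (2) be admissible, and let $N\ge N(f)N(b)$ be an integer. For every bounded sequence $(x_k,y_k)$ generated by (3), the values $h_k=h(x_k)$ satisfy (10)–(12). The constant in (12) is uniform over all runs that stay in a given bounded set and obey a given upper bound on $h(x_0)$. If the surrogates are $\mu$-strongly convex, then $x_k$ converges at rate (13) to a fixed point of the algorithm.*

*In particular, these conclusions hold for every bounded proximal distance sequence (1) with admissible $f$ and $\delta_{C_i}$ whenever*
$$N=N(f)\prod_{i=1}^mN(C_i)$$
*is finite. This number does not depend on $\rho$, on the weights, or on the choice of projections and proximal points.*

**Proof:** The values $h_k=\Phi(x_k,y_k)$ are bounded below because the sequence is bounded. The function $\Phi(\cdot,y_k)$ is lower semicontinuous and bounded below, so there is a minimizer $u_k$ of
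$$\Phi(u,y_k)+\tfrac12\|u-x_k\|^2.$$
Comparison with $x_{k+1}$ and with $x_k$ gives
$$h_{k+1}\le\Phi(x_{k+1},y_k)\le\Phi(u_k,y_k)\le h_k-\tfrac12\|u_k-x_k\|^2.$$
Thus $\|u_k-x_k\|^2\le2\Delta_k$, and the points $z_k=(u_k,y_k)$ are bounded.

Fermat's rule, applied to the problems defining $u_k$ and $y_k$, yields
$$x_k-u_k-\nabla_xQ(u_k,y_k)\in\partial^Ff(u_k),\qquad-\nabla_yQ(x_k,y_k)\in\partial^Fb(y_k).$$
Because $f(x)+b(y)$ is separable and $Q$ is smooth, the vector
$$w_k=\big(x_k-u_k,\ \nabla_yQ(u_k,y_k)-\nabla_yQ(x_k,y_k)\big)$$
belongs to $\partial^F\Phi(z_k)$. If $\beta$ is the operator norm of the constant mixed Hessian of $Q$, then $\|w_k\|^2\le2(1+\beta^2)\Delta_k$. Proposition 3 gives $N(\Phi)\le N$, so Proposition 7 applies with $\Psi=\Phi$ and $\sigma=1$. The sets $K$ and $I$ can be chosen uniformly over the runs described in the statement.

Strong convexity gives $\Delta_k\ge\frac\mu2\|x_{k+1}-x_k\|^2$, and (13) follows from (11). Let $\bar y$ be a cluster point of $y_k$. Passing to the limit in the inequalities that express (3), and using the lower semicontinuity of $b$ and $f$, shows that $\bar y$ minimizes $\Phi(\bar x,\cdot)$ and $\bar x$ minimizes $\Phi(\cdot,\bar y)$. Hence $\bar x$ is a fixed point.

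For algorithm (1), projections of a bounded sequence are bounded, and Proposition 3 gives $N(b)\le\prod_iN(C_i)$. ∎

## 5 Examples

The first example shows that the rates are optimal. The others revisit problem classes treated numerically in [22]. We write $a_k\asymp b_k$ when the ratio stays between two positive constants.

### 5.1 Attainment of the Rates

Fix $N\ge2$, and take $f(x)=|x|^{N+1}/(N+1)$ with $C=\mathbb R$. Then $h=f$, and the gradient graph lies on the curves $v=\pm x^N$. Hence $N(f)=N(-h)=N$ and $N(C)=1$. The hypotheses of Propositions 8 and 9 all hold.

From $x_0>0$, the iterates decrease to 0 and satisfy $x_k-x_{k+1}=x_{k+1}^N/\rho$. It follows that $x_{k+1}^{1-N}-x_k^{1-N}\to(N-1)/\rho$. Therefore
$$x_k\asymp k^{-1/(N-1)},\qquad h(x_k)\asymp k^{-(N+1)/(N-1)},\qquad\Delta_k\asymp k^{-2N/(N-1)}.$$
None of the exponents in (10)–(13) can be improved for any $N\ge2$. For $N=1$ the same example converges geometrically and no faster.

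The constraint alone can also produce the worst case. Let $p,d\ge2$ and $D=d^{p-1}$. Take $f(x)=\frac12x_p^2$, and let $C$ be defined by $x_{i+1}=x_i^d$ for $i<p$. Thus $C$ is the curve $\gamma(t)=(t,t^d,\dots,t^D)$, and $\Gamma(\delta_C)$ consists of the pairs $(\gamma(t),v)$ with $v^\top\gamma'(t)=0$. Substituting a generic $v=Ax+a$ gives an equation of degree $2D-1$ in $t$. Hence Proposition 9 applies with $N=2D-1$.

Start at $\gamma(t_0)$ with $t_0>0$ small, and let $\gamma(t_k)$ be the projection of the $k$th iterate. The proximal step lowers the last coordinate of $\gamma(t_k)$ by $\eta_k=t_k^D/(1+\rho)$. The next projection satisfies $|t_{k+1}-t_k|\le\eta_k$ and
$$[\gamma(t_k)-\gamma(t_{k+1})]^\top\gamma'(t_{k+1})=\eta_kD\,t_{k+1}^{D-1}.$$
As $t_k\to0$, the left side equals $(1+o(1))(t_k-t_{k+1})$. Thus $t_k-t_{k+1}\asymp t_k^{N}$ and $t_k\asymp k^{-1/(N-1)}$. The iterates tend to the origin at exactly the rate (13), with $N$ exponential in the dimension.

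On the same curve, $x_p^d$ equals $t^{d^p}$. The function $x_p^d+\delta_C$ therefore needs a Łojasiewicz exponent of at least $1-d^{-p}$. So the general bound $(2d-1)^p$ of Proposition 4 cannot be lowered below $d^p-1$.

### 5.2 Linear Programming, Least Squares, and Complementarity

Suppose the loss is a convex quadratic or linear function, possibly restricted to a polyhedron, and each $C_i$ is a finite union of polyhedra. This covers linear programming, least squares under simplex or sparsity constraints, and the linear complementarity problem. Proposition 4 gives $N=1$, so bounded proximal distance iterates converge linearly. The general theory thus recovers the exponent $1/2$ known for these models [28].

### 5.3 Few Quadratic Constraints

Now let the loss be any quadratic. Allow $q$ quadratic constraints in total, along with any number of affine and sparsity constraints. Propositions 4 and 9 permit $N=(2p)^q$, which is polynomial in the dimension for fixed $q$. The copositivity problem of [22] has $q=1$.

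For $q=1$, linear growth in $p$ is unavoidable. With $p\ge2$ and the convention that the coordinate $x_0$ equals 1, put
$$f(x)=\sum_{i=1}^px_ix_{p+1-i},\qquad c(x)=\sum_{i=0}^px_ix_{p-i},\qquad C=\{c=0\}.$$
The arc given by $x_i=t^i$ for $i<p$ and $x_p=-\frac{p-1}2t^p$ lies in $C$, and $f=-t^{p+1}$ along it. The vector
$$\nabla f-t\nabla c=\big(-(p+1)t^p,0,\dots,0\big)$$
is a Fréchet subgradient of $f+\delta_C$. The exponent must therefore be at least $p/(p+1)$, while Proposition 6 guarantees $2p/(2p+1)$. Particular quadrics can behave better. On a sphere, the exponent $3/4$ suffices [15].

### 5.4 Sparse Principal Components Analysis

Let $X$ be a centered $n\times p$ data matrix, and let $S=X^\top X/n$. The algorithm of [22] updates a $p\times s$ loading matrix by
$$U_{k+1}\in P_{\mathcal M}(SU_k+\rho Y_k),\qquad Y_k\in P_C(U_k).$$
Here $\mathcal M=\{U:U^\top U=I\}$ is the Stiefel manifold, and $C$ is a sparsity set. The surrogates have a nonconvex domain, so the convergence theorem of [22] does not apply.

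The algorithm is nevertheless an instance of (3), with blocks $U$ and $(Y,Z)$ and
$$\Phi=\delta_{\mathcal M}(U)+\delta_C(Y)+\tfrac12\|Z\|_F^2-\operatorname{tr}(Z^\top S^{1/2}U)+\tfrac\rho2\|U-Y\|_F^2.$$
All iterates are bounded. The set $C$ is a finite union of subspaces, and $\mathcal M$ is defined by $s(s+1)/2$ quadratic equations. Hence (10)–(12) hold with $N=(2ps)^{s(s+1)/2}$.

Updating $Z$ alone lowers $\Phi$ by $\frac12\|S^{1/2}(U_{k+1}-U_k)\|_F^2$, so
$$\Delta_k\ge\frac1{2n}\|X(U_{k+1}-U_k)\|_F^2.$$
By (11), the score matrices $XU_k$ converge at rate $O(k^{-1/(N-1)})$. This is true for all data, all $\rho>0$, all starting points on $\mathcal M$, and all ways of breaking ties.

## 6 Discussion

The subdifferential degree determines the worst-case rate of the algorithms studied here. It is also convenient in practice, because the sum rule allows a loss and its constraint sets to be analyzed separately. Proposition 6 is not tied to MM algorithms. It passes to limiting subgradients by taking limits, so it can supply the exponent in other rate theorems based on Łojasiewicz's inequality.

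The results have limits. They concern fixed $\rho$ and unaccelerated iterations, and they determine exponents but not the constants in front. They give no new rate when the degree is infinite, as it is for the logistic loss. The rates are optimal in terms of $N$, but in terms of $p$ and $d$ a gap remains between $d^p-1$ and $B(p,d,p)$. Closing that gap and tracking how the constants depend on $\rho$ are natural next steps. The second would help in choosing schedules for increasing the penalty.
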